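# TRADING SAMPLES FOR TIME IN SUBSPACE CLUSTERING WITH MISSING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A union of generic $r$-dimensional subspaces of $\mathbb R^d$ is determined by $O(rd)$ partially observed vectors per subspace. The earlier bound of about $d^{r+1}$ has therefore come to look like an artifact of its proof. We give evidence that it is nearly the right bound when running time matters and the subspaces are numerous. Fix $r\ge2$ and let $\theta(\delta)=1+(1-\delta)(r-1/r)$. There are two results. First, let $0\le\delta<1$ and let $N$ noiseless generic vectors be sampled at any rate $p\ge1/d$. With high probability, polynomially many subspaces can be recovered from $d^{\theta(\delta)+\epsilon}$ vectors each, in $(Nd)^{O(d^\delta)}$ exact real operations. In particular, $d^{r+1-1/r+\epsilon}$ vectors each suffice in polynomial time. Second, we prove a lower bound with the same exponent against sums of arbitrary functions of $d^\delta$ vectors, a class that includes exact rank tests. For $0<\delta<1$ and $p\le d^{-1+o(1)}$, we construct a random generic instance with $d^{\theta(\delta)-\epsilon}$ or more expected vectors per subspace on which no such estimator predicts the sign of a missing entry nontrivially in mean square. The number of subspaces in this instance is a large power of $d$.

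***Index Terms*—** subspace clustering, matrix completion, statistical-computational gaps

## 1. INTRODUCTION

Consider a $d\times N$ matrix whose columns come from $K$ unknown subspaces of dimension $r$, and suppose each entry is revealed with probability $p$. Subspace clustering with missing data asks for the subspaces, from which the columns can then be grouped and completed. We are mainly interested in $p\approx1/d$, where two columns rarely share an observed row.

The neighborhood method of Eriksson, Balzano and Nowak [2] needs a super-polynomial number of columns in this regime. Pimentel, Nowak and Balzano [1] showed that about $d^{r+1}$ columns per subspace suffice for generic data, with only logarithmic dependence on $K$. Their procedure searches over all sets of $d$ columns. They conjectured that $O(d)$ columns per subspace suffice, and asked for a practical algorithm with that guarantee. Pimentel-Alarcón and Nowak [3] settled identifiability with $O(rd)$ columns per subspace, but gave no efficient recovery algorithm. Guarantees for practical methods require many more entries per column [4, 5]. The quadratic lifting of [4], for example, needs about $r\sqrt K$.

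This paper studies the cost of computation when the number of columns per subspace may not grow with $K$. Both of our results are governed by the curve

$$n=d\,(d/D)^{\,r-1/r},$$

where $n$ is the number of columns per subspace and $D=d^\delta$. Above the curve, we recover noiseless generic subspaces in $(Nd)^{O(D)}$ real operations. For constant $D$, this lowers the exponent of [1] and replaces its exponential search with a polynomial one. Below the curve, for $p\le d^{-1+o(1)}$, we give an instance with polynomially many subspaces that defeats every sum of functions of $D$ columns. The curve runs from $d^{r+1-1/r}$, just under the bound of [1], to the information-theoretic bound of [3].

The closest lower bound is due to Even [6], who found a gap for clustering Gaussian mixtures with missing entries. That bound applies to low-degree polynomials in the entries. For noiseless subspaces such polynomials are too weak, since they miss tests for exact linear dependence [7]. We therefore allow arbitrary functions of a few columns. This is the notion of low coordinate degree [8, 9, 10], which we use for estimation in the sense of [11]. Degree $D$ is customarily read as a proxy for time $N^{\tilde O(D)}$, as in the tradeoffs for sparse PCA [13].

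Several ingredients come from earlier work. The split into search and test columns is from [1, 3], and the description of a subspace by sparse normal vectors is from [3, 15]. Circuits and stresses for matrix completion are developed in [14]. Dual certificates for low-degree estimation appear in [12], and polynomial approximation in Poisson rates appears in [16]. The main new steps are a sharp density bound for circuits that survives reduction modulo a prime of polynomial size, and a dual certificate that handles exactly singular data.

## 2. KEY ASSUMPTIONS AND MAIN RESULTS

The rank $r\ge2$ is fixed and $d$ is large. Positive constants $c,C$ depend only on $r,\delta,\epsilon$ and may change from line to line.

**A1.** The subspace $S_k$ is spanned by $U_k\in\mathbb R^{d\times r}$. Column $j$ equals $U_ky_j$, where $k$ is its label. Given the labels, the entries of all the $U_k$ and $y_j$ have a joint density.

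**A2.** The labels are independent and equal $k$ with probability $\rho_k\ge\rho_*$.

**A3.** Each entry is observed with probability $p$, independently of everything else.

A1 is our precise form of genericity, and it involves no incoherence or conditioning. Put

$$\theta(\delta)=1+(1-\delta)\Big(r-\frac1r\Big).$$

**Theorem 1.** *Fix $\delta\in[0,1)$ and $\epsilon>0$. Suppose **A1–A3** hold, $p\ge1/d$, and $N\rho_*\ge d^{\theta(\delta)+\epsilon}$. For large $d$, Algorithm 1 returns exactly $\{S_1,\dots,S_K\}$ with probability at least $1-K\exp(-d^{\epsilon/2})$. It uses $(Nd)^{O(d^\delta)}$ arithmetic operations and comparisons on real numbers.*

For the lower bound we single out a *query* column $x_0$, whose missing entries are to be predicted. Here a column means its set of observed rows together with the observed values.

**Definition 1.** *Let $X$ be the collection of the other columns. An estimator has* column degree *at most $D$ if*

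$$f(x_0;X)=\sum_{T\subset X,\ |T|\le D}f_{|T|}(x_0;T)$$

*for bounded measurable functions $f_0,\dots,f_D$, or if it is an $L^2$ limit of such sums.*

A single term may decide whether $D$ columns have an exact rank-$r$ completion, and report a prediction from that completion.

**The hard instance.** Its parameters are $n$, $D$, $\bar K$ and an odd prime $q$. Let $\tau=\exp(-d)$. All choices below are independent.

- There are $K=1+\mathrm{Poisson}(\bar K)$ subspaces.
- Each row of each $U_k$ is $\bar u+\tau g$, and each coefficient vector is $\bar y+\tau h$. Here $\bar u,\bar y$ are uniform on $\{-\frac{q-1}2,\dots,\frac{q-1}2\}^r$, $g$ is standard Gaussian, and $h$ is uniform on $[-1,1]^r$.
- Subspace $k$ contributes $\mathrm{Poisson}(\lambda_k)$ columns. For each $l=2,\dots,D+1$, the rate $\lambda_k$ equals $nl^2$ with probability $d^{-4}$. Otherwise it equals $n$.
- The query is one more column from $S_1$. All columns are sampled as in A3.

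Given $K$, the rates and $N$, the non-query columns in random order satisfy A1–A3. Every subspace has at least $n$ columns in expectation, and almost all subspaces have the same weight.

**Theorem 2.** *Fix $\delta,\epsilon\in(0,1)$. There are constants $C_0,\kappa$ with the following property. Let*

$$D=\lfloor d^\delta\rfloor,\quad d\le n\le d^{\theta(\delta)-\epsilon},\quad p\le d^{-1+o(1)},\quad d^{C_0}\le q\le2d^{C_0},\quad \bar K=d^\kappa .$$

*Let $\varphi\in[-1,1]$ be any function of $U_1$, the query's coefficients and the query's observed rows. In the hard instance, every estimator $f$ of column degree at most $D$ satisfies*

$$\mathsf E(f-\varphi)^2\ \ge\ \mathsf E\,\mathrm{Var}(\varphi\mid x_0)-o(1),$$

*uniformly in $f$ and $\varphi$. In particular, if $\varphi$ is the sign of the first missing entry of the query, then $\mathsf E(f-\varphi)^2\ge1-o(1)$.*

The data do contain the answer. If $n\ge d^{1+\epsilon}$ and $pd\to\infty$, then Theorem 1, with its $\delta$ close to $1$, recovers the subspaces and hence the whole query with high probability.

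Taking $\delta$ small in Theorem 2 shows that $d^{r+1-1/r-\epsilon}$ columns per subspace are too few, even for degree a small power of $d$. Taking $\delta$ near $1$ shows that with $d^{1+o(1)}$ columns per subspace, no degree $d^{\delta}$ with $\delta<1$ handles every polynomial $K$.

Theorem 2 concerns a class of estimators, and its translation into running time is the usual heuristic. It does not cover, for example, lattice reduction [17]. We also do not claim that the output of Algorithm 1 is itself an estimator of low column degree.

## 3. PROOF OF THE UPPER BOUND

The argument rests on Lemmas 3 and 4. By A1, the entries of all the $U_k$ and $y_j$ are almost surely algebraically independent over $\mathbb Q$, and we assume this throughout. A subscript $\omega$ denotes restriction to the rows in $\omega$.

### 3.1. Intuition

Take $p=1/d$. A given set of $D$ rows contains $r+1$ observed entries of about $n(D/d)^{r+1}$ columns from one subspace. Determining the subspace on those rows takes about $rD$ such columns. The expected number of row sets that have this many is roughly

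$$\Big[\frac dD\Big(\frac{nD^r}{d^{r+1}}\Big)^r\Big]^D,$$

which exceeds one above our curve. To use these rare configurations, we treat the first $D$ rows of a basis as unknowns and express the other rows through them. This gives a polynomial system in $O(D)$ variables.

Let $L=\lceil1+1/\epsilon\rceil$ and $D=\max\{\lceil d^\delta\rceil,\,4(r+1)r^{2L}\}$. Call rows $1,\dots,D$ the *seed*. A *seed value* is a $D\times r$ matrix $V$ whose first $r$ rows form the identity. Let $U_k^\circ$ be the basis of $S_k$ normalized in the same way, and let $V_k$ be its first $D$ rows.

The first half of the columns are *search* columns and the rest are *test* columns. Discard test columns with at most $r$ observed entries. For each remaining test column $j$, keep a uniformly random set $\omega_j$ of $r+1$ observed rows.

**Definition 2.** *A* tree *of height $0$ is a seed row. A tree of height $h$ for row $i$ consists of $r$ search columns, each observed at $i$ and at $r$ designated* lower *rows, together with a tree of height $h-1$ for each of these $r^2$ rows. All rows and columns in a tree are distinct. A* forest *for an $(r+1)$-set $\omega$ consists of disjoint trees of height $L$ for the rows of $\omega$.*

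Given $V$, evaluate a tree from the leaves upward. A leaf receives its row of $V$. A column receives the coefficient vector that reproduces its $r$ lower entries. A row receives the vector that reproduces its entries in its $r$ columns. The value at the root is a rational function of bounded degree, left undefined if one of these linear systems is singular. Trees for the rows of $\omega$ thus produce an $(r+1)\times r$ matrix $\hat U_\omega(V)$.

Call a tree *$k$-pure* if all its columns come from $S_k$. Pure trees give $\hat U_\omega(V_k)=(U_k^\circ)_\omega$.

**Algorithm 1.**

1. For each search column $x$, each set $\omega$ of $r+1$ of its observed rows, and each choice of trees of height at most $L$ for these rows, form the equation $\det[\hat U_\omega(V),x_\omega]=0$ and clear denominators. For every system of $r(D-r)$ such equations, list at least one point in each connected component of its real solution set.
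2. For each listed $V$, let $J(V)$ be the set of test columns $j$ for which some forest gives a rank-$r$ matrix $\hat U_{\omega_j}(V)$ whose span contains the kept entries of $j$. Let $\alpha_j\in\mathbb R^d$ be a normal to this span, padded with zeros. Put $W=\mathrm{span}\{\alpha_j:j\in J(V)\}$ and $S=W^\perp$.
3. Return $S$ if $\dim S=r$, if $\dim S_{\omega_j}=r$ for all $j\in J(V)$, and if every linear map $W\to W$ having all the $\alpha_j$ as eigenvectors is scalar.

### 3.2. Enough Trees and Enough Equations

Fix $k$ and put $n=d^{\theta(\delta)+\epsilon}$. By the Chernoff bound, except with probability $\exp(-cn)$, each half of the data contains at least $cn$ columns of $S_k$ with more than $r$ observed entries.

**Lemma 1.** *Except with probability $\exp(-cd^\epsilon)$, every $(r+1)$-set has a $k$-pure forest.*

*Proof.* Condition on the labels. By monotonicity we may take $p=1/d$ and use $\Theta(n)$ search columns of $S_k$. Fix the roots. View the shape of a forest as a bipartite graph on rows and columns, and count its embeddings with leaves in the seed and inner rows outside it.

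We use Janson's inequality [19]. If $Z$ counts the members of a set family contained in a binomial random set, then $\mathsf P(Z=0)\le\exp(-(\mathsf EZ)^2/\bar\Delta)$. Here $\bar\Delta$ sums the joint probabilities over ordered intersecting pairs, including equal pairs. Grouping pairs by their intersection gives $\mathsf P(Z=0)\le\exp(-c\min_Fw(F))$, where $F$ ranges over nonempty edge sets of the shape and

$$w(F)=n^{\#\text{columns}}\ d^{\#\text{inner rows}}\ D^{\#\text{leaves}}\ d^{-\#\text{edges}} .$$

Adding a missing edge at a column of $F$ cannot increase $w$, and $w$ is multiplicative over components. So assume that $F$ is connected and that each of its $b$ columns has all $r+1$ edges. If $F$ has $a$ inner rows, then

$$w(F)\ge\big(nD^rd^{-r-1}\big)^b(d/D)^a\ge c\,d^{\epsilon b}(d/D)^{a-b/r}.$$

There are three cases.

- If $F$ has no root, then $b\le ra$.
- If $F$ has a root and a leaf, then $L\le b\le r(a+1)$, so $w(F)\ge cd^{\epsilon L-1}$.
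- If $F$ has a root and no leaf, then $w(F)=(n/d)^b$.

In each case $w(F)\ge cd^\epsilon$. A union bound over the roots finishes the proof. □

Write $\alpha_\omega$ for the normal to $S_k$ supported on an $(r+1)$-set $\omega$. It is unique up to scale and has no zero entry in $\omega$.

**Lemma 2.** *Except with probability $\exp(-cd^\epsilon)$, the following hold.*

*(i) Let $H\in\mathbb R^{d\times r}$ have its first $r$ rows zero. If $\alpha_\omega^THy=0$ for every search column $U_k^\circ y$ and every $(r+1)$-set $\omega$ of its observed rows, then $H=0$.*

*(ii) Every linear map of $S_k^\perp$ having the normals of all test columns of $S_k$ as eigenvectors is scalar. In particular, these normals span $S_k^\perp$.*

*Proof.* Suppose $m$ identically distributed random subspaces, possibly dependent, almost surely span a space $\mathcal V$. Adding one of them to a fixed subspace reduces its codimension by at least a $1/m$ fraction in expectation. Hence $t$ independent copies fail to span $\mathcal V$ with probability at most $\dim\mathcal V\cdot\exp(-t/m)$.

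We apply this to the linear conditions in (i), and to those in (ii) modulo scalars. Each of $t\ge cn$ columns supplies an independent uniform $(r+1)$-set. It suffices to exhibit $m=O(d)$ sets that work under every permutation of the rows, because a random permutation makes each of them uniform.

For (i), the rank of the conditions is the same for all generic coefficients, so we may compute it with independent Gaussian ones. Take each set $\{1,\dots,r,i\}$, $i>r$, exactly $r$ times. These normals form a basis of $S_k^\perp$. The conditions therefore force $H=U_k^\circ G$ for some matrix $G$, and the zero rows of $H$ give $G=0$.

For (ii), take the same sets once, together with $\{1,\dots,r-1,i,i+1\}$ for $r<i<d$. The normal of the latter set combines the basis normals for $i$ and $i+1$ with nonzero coefficients. So all the eigenvalues agree. □

### 3.3. Proof of Theorem 1

**Lemma 3** (Every true subspace is returned)**.** *If the conclusions of Lemmas 1 and 2 hold, then Algorithm 1 returns $S_k$.*

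*Proof.* Give each seed row its tree of height $0$, and give every other row one $k$-pure tree. This defines a map $V\mapsto\hat U(V)\in\mathbb R^{d\times r}$. It is smooth near $V_k$, sends $V_k$ to $U_k^\circ$, and has injective derivative.

Let $H$ be its derivative in some direction. For a search column $x=U_k^\circ y$, the derivative of $\det[\hat U_\omega(V),x_\omega]$ in that direction is a fixed nonzero multiple of $\alpha_\omega^THy$. By Lemma 2(i), some $r(D-r)$ of these equations have independent differentials. So $V_k$ is an isolated solution of one of the systems, and it is listed.

By Lemma 1, $J(V_k)$ contains all test columns of $S_k$. Now let $j$ be a test column of $S_{k'}$ with $k'\ne k$, and take any forest for $\omega_j$. The entries of the forest and of $j$ form an acyclic bipartite graph. Those that come from $S_{k'}$ have linearly independent gradients in the parameters of $S_{k'}$ and its columns, as one sees by removing leaves. They are therefore algebraically independent over the parameters of all other subspaces and their columns.

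The normal to $\hat U_{\omega_j}(V_k)$ is rational in $V_k$ and the entries of the forest, so it cannot annihilate column $j$. Hence $J(V_k)$ consists exactly of the test columns of $S_k$. By Lemma 2(ii), $S=S_k$ and step 3 accepts it. □

**Lemma 4** (Nothing else is returned)**.** *Almost surely, every returned subspace is one of the $S_k$.*

*Proof.* The listed points are algebraic over the search data (see the end of this section). Let $j\in J(V)$ have label $k$. The coordinates of $y_j$ are algebraically independent over $U_k$ and the search data, so $\alpha_j^TU_ky_j=0$ forces $\alpha_j^TU_k=0$. Thus $\alpha_j$ is a true normal. Scale its first nonzero entry to $1$, which leaves $r$ free coordinates.

Let $W_k$ be the span of the $\alpha_j$ with label $k$. Let $\beta$ be the transcendence degree over $\mathbb Q$ of the coordinates of all the $\alpha_j$, $j\in J(V)$.

Since $\dim S_{\omega_j}=r$, the vector $\alpha_j$ is the only normalized vector of $W$ supported on $\omega_j$. So all the $\alpha_j$ are rational in a basis of $W$ chosen among them, and $\beta\le r\dim W$.

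Conversely, moving $U_k$ in a direction $H$ moves a normal according to $U_k^T\dot\alpha_j=-H^T\alpha_j$. For linearly independent $\alpha_j$, the right sides can be prescribed arbitrarily. A basis of $W_k$ chosen among the normals therefore has $r\dim W_k$ algebraically independent coordinates. Different labels involve different parameters, so $\beta\ge r\sum_k\dim W_k$.

It follows that $W=\bigoplus_kW_k$. The projection onto a summand has every $\alpha_j$ as an eigenvector, so by step 3 only one summand $W_k$ is nonzero. Then $S\supset S_k$, and the dimensions agree. □

*Proof of Theorem 1.* Correctness follows from Lemmas 1–4 and a union bound over $k$.

There are $(Nd)^{O(1)}$ trees and $(Nd)^{O(D)}$ systems. Summing squares turns a system into one polynomial of bounded degree in $O(D)$ variables. For such a polynomial, points meeting every connected component of the real zero set can be computed in $2^{O(D)}$ operations [18, Ch. 12–13]. The points are given by univariate representations of degree $2^{O(D)}$ over the field of coefficients. Steps 2 and 3 need $(Nd)^{O(1)}$ field operations and zero tests per point, each costing $2^{O(D)}$. The subspaces are returned in the same exact representation. □

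## 4. PROOF OF THE LOWER BOUND

The key steps are Lemmas 6 and 9. Put $\vartheta=r+1-1/r$ and $\nu=\vartheta-\epsilon/2$. We write "w.h.p." for probability $1-o(1)$. No constant in this section depends on $\bar K$.

### 4.1. Intuition

Below the curve, exact relations among a few columns of $S_1$ may still exist. We show that among any $D$ columns they stay inside blocks of bounded size and avoid the query. Up to a polynomial factor per column, those columns are then distributed as if each block came from a different subspace. With enough other subspaces, such configurations are imitated by chance.

The factor per column is controlled by Jacobian determinants, of which there are exponentially many. The grid in the hard instance bounds them all at once: an integer that is nonzero modulo $q$ has absolute value at least one.

### 4.2. Circuits of the Sampling Pattern

Number the columns of $S_1$ as $0,1,\dots,m$, with the query first. W.h.p. $m\le2n$, and we condition on such an $m$. Then $m+1\le d^{r+1}$.

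A set of observed entries of these columns is *small* if it meets at most $D$ non-query columns. For such a set, $s,a,b,b'$ denote its numbers of entries, rows, columns and non-query columns.

**Lemma 5.** *W.h.p. every small set satisfies $s-a\le\nu b'$.*

*Proof.* In a minimal violating set every row has at least two entries, and $s-a\le\nu b'+1$. Hence $s\le2(s-a)\le CD$. Since $m\le CD(d/D)^{\vartheta-\epsilon}$, this gives $m/s\le C(d/s)^{\vartheta-\epsilon}$.

Use $\binom zl\le(z/s)^l\exp(s)$. The expected number of minimal violating sets with given $s,a,b'$ is at most

$$\binom da\binom m{b'}\binom{a(b'+1)}sp^s\le(Cpd)^s\Big(\frac ds\Big)^{a-s+(\vartheta-\epsilon)b'}\le\Big[Cpd\,\Big(\frac ds\Big)^{-\epsilon/(4\nu)}\Big]^s .$$

This is at most $d^{-cs}$, because $pd\le d^{o(1)}$ and $d/s\ge cd^{1-\delta}$. Summing over $s$ and over $a,b'\le s$ gives $o(1)$. □

A set of entries is *independent* if the polynomials $u_i\cdot y_j$ are algebraically independent. Equivalently, their gradients are linearly independent at a generic point. A *circuit* is a minimal dependent set [14].

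Let $\bar U,\bar Y$ have rows $\bar u_i,\bar y_j$. Modulo $q$ these are independent uniform matrices. A set is *independent mod $q$* if its gradients at $(\bar U,\bar Y)$ are linearly independent over $\mathbb F_q$. A dependency among these gradients is a matrix $\Xi$ over $\mathbb F_q$ with

$$\bar U^T\Xi=0,\qquad \Xi\bar Y=0 .$$

We call a nonzero such $\Xi$ with small support a *stress*. It is *connected* if its nonzero columns cannot be split into two nonempty groups whose spans meet only in $0$.

If $\Xi=\Xi_1+\Xi_2$ is such a split, then the columns of $\Xi_1\bar Y=-\Xi_2\bar Y$ lie in both spans. So $\Xi_1$ and $\Xi_2$ are stresses. In particular, a stress of minimal support is connected.

**Lemma 6.** *If $C_0$ is large enough, then w.h.p. every connected stress vanishes on the query and has at most $b_0=\lceil4\vartheta/\epsilon\rceil$ nonzero columns and at most $s_0=2\vartheta b_0$ nonzero entries.*

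*Proof.* Let $\eta=\epsilon/(16\vartheta)$, and take $C_0$ so large that $q^\eta\ge d^{r+4}$.

W.h.p. any $r$ rows of $\bar U$, and any $r$ rows of $\bar Y$, are independent mod $q$. Then every nonzero row or column of a stress has at least $r+1$ nonzero entries. With Lemma 5 this gives

$$s/2\le rs/(r+1)\le s-a\le\nu b'. \tag{1}$$

Since $r(r+2)/(r+1)>\vartheta$, some column has exactly $r+1$ nonzero entries.

*Ears.* Build a connected stress starting from that column. At each stage add an *ear*, meaning a minimal set of remaining columns whose span meets the current span nontrivially. Connectedness guarantees that one exists. By minimality, the columns of an ear are linearly independent, the intersection is a line, and a vector spanning that line uses every column of the ear.

Suppose there are $\ell$ ears. Let ear $l$ have $b_l$ columns and $s_l$ entries, and let it meet $a_l$ rows not met before. It raises the rank by $b_l-1$, so $\operatorname{rank}\Xi=b-\ell$. After rescaling, its columns sum to a vector that vanishes on the $a_l$ new rows. Put

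$$\sigma_l=s_l-rb_l-a_l,\qquad \sigma=\sum_l\sigma_l=s-a-r(b-1).$$

*Randomness of $\bar U$.* Prescribe $b_l$ supports of total size $s_l$, and prescribe $a_l$ of the rows they cover. At most $q^{s_l-a_l}$ tuples of vectors with these supports have a sum vanishing on those rows. A linearly independent tuple is annihilated by $\bar U^T$ with probability $q^{-rb_l}$.

There are at most $(4d)^{s_l}$ prescriptions of size $s_l$. By Markov's inequality and a union bound, w.h.p. every prescription admits at most $d^{2s_l}q^{\sigma_l}$ independent annihilated tuples. An actual ear supplies $q-1$ of them by scaling. Hence $\sigma_l\ge1-\eta s_l$, and

$$\ell\le\sigma+\eta s. \tag{2}$$

*Randomness of $\bar Y$.* Fix such a $\bar U$. The *type* of a stress is its support together with its division into a first column and ordered ears. There are at most $(2d(m+1))^s\le d^{(r+3)s}$ types with $s$ entries.

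Within a type, the first column is unique up to scale, and ear $l$ has at most $d^{2s_l}q^{\sigma_l}q^{b_l-1}$ possible values. Up to a common scalar there are thus at most $q^{\sigma+(b-\ell)-1+\eta s}$ candidates for $\Xi$. Each satisfies $\Xi\bar Y=0$ with probability $q^{-r(b-\ell)}$.

Since $\sum_sd^{(r+3)s}q^{-\eta s}=o(1)$, w.h.p. no type occurs for which the product of these two numbers is below $q^{-\eta s}$. Every connected stress therefore satisfies

$$(r-1)(b-\ell)\le\sigma-1+2\eta s. \tag{3}$$

*Conclusion.* Adding $r-1$ times (2) to (3) gives $(r-1)b\le r\sigma-1+(r+1)\eta s$. Hence

$$s-a\ \ge\ \vartheta(b-1)+1-2\eta s .$$

By (1), $2\eta s\le\epsilon b'/4$, and so $\vartheta(b-1)+1\le(\vartheta-\epsilon/4)b'$. This is impossible if $b'=b-1$, so the stress avoids the query. If $b'=b$, it gives $b\le b_0$, and then (1) gives $s\le s_0$. □

For a set $T$ of at most $D$ non-query columns, link two columns if they meet a common circuit of observed entries of $T$. The connected components are the *blocks* of $T$. They depend only on the sampling pattern.

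**Lemma 7.** *If $C_0$ is large enough, then w.h.p.:*

*(i) every small independent set is independent mod $q$;*

*(ii) every small circuit avoids the query and has at most $s_0$ entries;*

*(iii) every block of every such $T$ has at most $b_0$ columns.*

*Proof.* An independent set of at most $s_0$ entries has a Jacobian minor that is a nonzero integer polynomial of bounded degree and bounded coefficients. By the Schwartz–Zippel lemma it vanishes mod $q$ with probability $O(1/q)$. There are at most $Cd^{(r+2)s_0}$ such sets, so w.h.p. all of them are independent mod $q$.

By Lemma 6, a small set that is dependent mod $q$ contains such a dependency on at most $s_0$ entries. This proves (i). Independence mod $q$ always implies independence, so the two notions agree on small sets. Part (ii) now follows from Lemma 6.

Suppose a block has more than $b_0$ columns. Then some linked family of circuits covers a set $B$ of columns with $b_0<|B|\le2b_0$. Consider the linear combinations $\Xi$ of their stresses.

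Let $B'$ be a nonempty proper subset of $B$. Some circuit of the family meets both $B'$ and its complement, and its restriction to $B'$ is not a stress. So the combinations whose restriction to $B'$ annihilates $\bar Y$ form a proper subspace. Since $2^{2b_0}<q$, some combination avoids all these subspaces. It is a connected stress with $|B|$ nonzero columns, contradicting Lemma 6. □

### 4.3. Comparison with Independent Blocks

Let $P_t$ be the joint law of $t$ partially observed columns from one random subspace. For a partition $\pi$ of $\{1,\dots,t\}$, let $P_\pi=\bigotimes_{B\in\pi}P_{|B|}$. Under $P_\pi$, each part has its own subspace. Let $\Pi_t$ be the set of partitions whose parts have size at most $b_0$.

**Lemma 8.** *There is an event $\mathcal G$ of probability $1-o(1)$, determined by the variables that generate $S_1$ and its columns, such that for $1\le t\le D$ and every measurable $A$,*

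$$\mathsf E\Big[1_{\mathcal G}\sum_{j_1,\dots,j_t\ge1\ \mathrm{distinct}}1_A(x_0,x_{j_1},\dots,x_{j_t})\Big]\le d^{Ct}\sum_{\pi\in\Pi_t}(P_1\otimes P_\pi)(A).$$

*Proof.* Condition on $m\le2n$ and on a sampling pattern satisfying Lemma 5 and parts (ii) and (iii) of Lemma 7.

*Reference measures.* Take an ordered set $B$ of at most $b_0$ columns. Mark $s_B$ of its observed entries as *shared* and the rest as *private*. Let $F_B$ be the lexicographically first maximal independent set of shared entries. Let $\Lambda$ be the set of reals within $rqd$ of $z/\tau$ for some integer $z$ with $|z|\le rq^2$. Its length is at most $d^C$. Define a probability measure $Q_B$ on the values of $B$ as follows.

- The entries in $F_B$ are independent and uniform on $\tau\Lambda$.
- Any other shared entry forms a circuit with members of $F_B$. Circuits have bounded size, so its true value is almost surely a root of a nonzero polynomial of bounded degree determined by the values on $F_B$. Under $Q_B$ it is a uniformly chosen real root, or $0$ if that choice is undefined.
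- The private entries of each column are drawn from their joint marginal law, independently of everything else.

Let $P_B$ be the true law of these values. Let $\gamma_B=dP_B/dQ_B$, with the value $\infty$ on the singular part. Then $P_B(\gamma_B<z)\le z$. There are at most $d^{C(1+s_B)}$ marked sets with a given $s_B$. With a larger $C$, a union bound shows that w.h.p.

$$\gamma_B\ge d^{-C(1+s_B)}\quad\text{for all marked sets }B. \tag{4}$$

Let $\mathcal G$ be the event that $m\le2n$, that (4) and the conclusions of Lemmas 5 and 7 hold, that all $\|g_i\|\le d$, and that all $\bar y_j\ne0$.

Now fix $t$ columns together with the query. Divide them into their blocks, with the query as a block of its own. Mark an entry as shared if its row is observed in at least two of these $t+1$ columns. By Lemma 5 there are at most $2\nu t$ shared entries. We claim that the law of the values, restricted to $\mathcal G$, is at most $d^{Ct}\bigotimes_BQ_B$.

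*Private entries.* Given the coefficient vectors, the private entries are independent of each other and of the shared entries. Given also $\bar u_i$, a private entry in a column with coefficients $y$ has law $\mathcal N(\bar u_i\cdot y,\tau^2\|y\|^2)$. On $\mathcal G$ it lies within $d$ standard deviations of its mean, and $\|y\|\ge1/2$.

Replace $y$ by any $y'$ with $\|y'-y\|\le\tau/(d^2q)$. On this range, the joint log-density of the at most $d$ private entries of the column changes by $O(1)$. These $y'$ have prior probability at least $d^{-C}$. So, uniformly in $y$, the restricted conditional law of the column's private entries is at most $d^C$ times their marginal law.

*Shared entries.* Every circuit lies in one block, so $F=\bigcup_BF_B$ is independent. Fix $(\bar U,\bar Y)$ compatible with $\mathcal G$. By Lemma 7(i), some maximal minor of the Jacobian of $F$ is a nonzero integer at this point. On $\mathcal G$, the perturbation by $\tau(g,h)$ changes this minor by at most $C|F|d\tau(2rq)^{|F|}=o(1)$.

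Fix all coordinates of $(g,h)$ except the $|F|$ that index the minor. The map from these coordinates to $x_F/\tau$ has degree at most two. Its Jacobian determinant is the perturbed minor, which has absolute value at least $1/2$. By Bézout's theorem, a point has at most $2^{|F|}$ nonsingular preimages. The coordinates have densities at most one, so the restricted law of $x_F/\tau$ has density at most $2^{|F|+1}$. It is supported on $\Lambda^F$.

These bounds survive averaging over the variables we fixed. Each other shared entry has boundedly many possible values given $x_F$. This proves the claim.

On the set where (4) holds, $Q_B\le d^{C(1+s_B)}P_B$. The restricted law is therefore at most $d^{Ct}\bigotimes_BP_B$. Finally, average over the sampling patterns, which have the same law under every $P_1\otimes P_\pi$, and sum over the at most $(2n)^t$ tuples. □

### 4.4. Imitating Blocks with Other Subspaces

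For a function $F$ of a finite collection $\mathcal C$, put $\partial_xF(\mathcal C)=F(\mathcal C+x)-F(\mathcal C)$. Write $\partial^s$ for the $s$-fold difference.

We use standard facts about a Poisson process $\mathcal C$ with finite intensity $\mu$ [20]. The Mecke formula says that the expected sum of $\psi(x_1,\dots,x_s;\mathcal C)$ over distinct ordered $s$-tuples of $\mathcal C$ equals $\int\mathsf E\,\psi(x_1,\dots,x_s;\mathcal C+x_1+\dots+x_s)\,d\mu^s$. The Wiener–Itô integral $I_s(\psi)$ is the compensated sum over such tuples. For $s\ge1$ it has mean zero, and

$$\mathsf E[I_s(\psi)F(\mathcal C)]=\int\psi\,\mathsf E[\partial^sF(\mathcal C)]\,d\mu^s,\qquad \mathsf E\,I_s(\psi)^2\le s!\int\psi^2\,d\mu^s. \tag{5}$$

If $\psi$ integrates to zero in each argument, $I_s(\psi)$ is the plain sum over distinct tuples.

Let $X'$ be the collection of columns from $S_2,\dots,S_K$. For an estimator $f$ with bounded terms, set

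$$F_t(x_0,\dots,x_t)=\mathsf E\,\partial_{x_1}\cdots\partial_{x_t}f(x_0;X').$$

**Lemma 9.** *Let $1\le t\le D$, let $\pi$ be a partition of $\{1,\dots,t\}$ into $\ell$ parts, and let $\psi$ be bounded and measurable. There is a random variable $\Psi$ with $\|\Psi\|_2\le d^{7t}\bar K^{-\ell/2}\|\psi\|_\infty$ such that*

$$\mathsf E[\Psi f]=\int\psi F_t\,d(P_1\otimes P_\pi)$$

*for every $f$ of column degree at most $D$ with bounded terms.*

*Proof.* *Erasing a subspace.* Let $M=D+1$ and $w_l=2(-1)^{l+1}\binom{2M}{M+l}/\binom{2M}M$ for $l=1,\dots,M$. The $2M$-th finite difference annihilates polynomials of degree below $2M$. Hence $\sum_lw_ll^{2s}$ equals $1$ for $s=0$ and equals $0$ for $1\le s\le D$.

Define $w(nl^2)=w_l/\mathsf P(\lambda=nl^2)$. Since $|w_l|\le2$, we have $\mathsf Ew(\lambda)^2\le d^6$. Moreover, $\mathsf E[w(\lambda)R(\lambda)]=R(0)$ for every polynomial $R$ of degree at most $D$.

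Given $U$ and $\lambda$, the columns of a subspace form a Poisson process $\mathcal C$ with intensity $\lambda\mu_U$, where $\mu_U$ is the law of one column. If $F$ has column degree at most $D$, then $\mathsf E[F(\mathcal C)\mid U,\lambda]$ is such a polynomial in $\lambda$. Therefore

$$\mathsf E[w(\lambda)F(\mathcal C)\mid U]=F(\emptyset). \tag{6}$$

*Producing one block.* For a function $\chi$ of $s$ columns, let $\mathcal I\chi=w(\lambda)\lambda^{-s}I_s(\chi)$. This is a function of the triple $(U,\lambda,\mathcal C)$. By (5) and (6), it has mean zero and satisfies

$$\mathsf E[\mathcal I\chi\cdot F(\mathcal C)]=\int\chi\,\partial^sF(\emptyset)\,dP_s,\qquad \mathsf E(\mathcal I\chi)^2\le d^6s!\int\chi^2\,dP_s. \tag{7}$$

*Producing all blocks.* Apply $\mathcal I$ to $\psi(x_0,\cdot)$ once for each part of $\pi$, using a separate triple each time. The result is a function $G$ of $x_0$ and $\ell$ triples. It has mean zero in each triple. For independent triples, (7) gives $\mathsf EG^2\le d^{6\ell}t!\,\|\psi\|_\infty^2$. Define

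$$\Psi=w(\lambda_1)\,\bar K^{-\ell}\sum G,$$

where the sum runs over ordered $\ell$-tuples of distinct subspaces among $S_2,\dots,S_K$.

By (6), the factor $w(\lambda_1)$ replaces $f$ by $f(x_0;X')$ in $\mathsf E[\Psi f]$. The triples of $S_2,\dots,S_K$ form a Poisson process of total intensity $\bar K$. The Mecke formula thus gives

$$\mathsf E[\Psi f]=\mathsf E\big[G\cdot f(x_0;X'+\mathcal C_1+\dots+\mathcal C_\ell)\big],$$

where $G$ and the $\mathcal C_l$ are built from $\ell$ fresh independent triples. Applying (7) to each of them yields the required identity.

By (5) for the process of triples, $\mathsf E\Psi^2\le d^6\bar K^{-\ell}\ell!\,\mathsf EG^2\le d^{14t}\bar K^{-\ell}\|\psi\|_\infty^2$. □

### 4.5. Proof of Theorem 2

By taking limits, we may assume that $f$ has bounded terms. Put

$$\varphi_0=\varphi-\mathsf E[\varphi\mid x_0],\qquad\varphi_1=\big(\varphi-\mathsf E[\varphi\mid x_0,\mathcal G]\big)1_{\mathcal G}.$$

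Then $|\varphi_1|\le2$ and $\mathsf E[\varphi_1\mid x_0]=0$. The two conditional means differ by at most $2\mathsf P(\mathcal G^c\mid x_0)$, so $\|\varphi_0-\varphi_1\|_2^2\le8\mathsf P(\mathcal G^c)=o(1)$.

Let $\mathcal C$ be the collection of non-query columns of $S_1$. Expand

$$f(x_0;X'+\mathcal C)=\sum_{T\subset\mathcal C,\ |T|\le D}\partial_Tf(x_0;X').$$

Multiply by $\varphi_1$ and take expectations. The collection $X'$ is independent of $(\varphi_1,x_0,\mathcal C)$, and the term $T=\emptyset$ vanishes. The terms with $|T|=t$ integrate $F_t$ against a signed measure that does not depend on $f$. Lemma 8 and the Radon–Nikodym theorem give functions $\psi_t$ with $\|\psi_t\|_\infty\le2d^{Ct}$ and

$$\mathsf E[\varphi_1f]=\sum_{t=1}^D\sum_{\pi\in\Pi_t}\int\psi_tF_t\,d(P_1\otimes P_\pi).$$

There are at most $d^t$ partitions in $\Pi_t$, and each has at least $t/b_0$ parts. Lemma 9 and the Cauchy–Schwarz inequality give

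$$|\mathsf E[\varphi_1f]|\le2\|f\|_2\sum_{t\ge1}\big(d^{C+8}\bar K^{-1/(2b_0)}\big)^t .$$

With $\kappa=2b_0(C+9)$, the sum is $O(1/d)$. Hence $|\mathsf E[\varphi_0f]|\le\zeta\|f\|_2$, where $\zeta=o(1)$ does not depend on $f$ or $\varphi$.

Apply this to $\tilde f=f-\mathsf E[\varphi\mid x_0]$, which also has column degree at most $D$:

$$\mathsf E(f-\varphi)^2=\mathsf E(\tilde f-\varphi_0)^2\ge\|\tilde f\|_2^2-2\zeta\|\tilde f\|_2+\mathsf E\varphi_0^2\ge\mathsf E\varphi_0^2-\zeta^2 .$$

Since $\mathsf E\varphi_0^2=\mathsf E\,\mathrm{Var}(\varphi\mid x_0)$, this is the stated bound.

Finally, given $x_0$ and the query's coefficients, a row of $U_1$ that the query does not observe keeps its symmetric distribution. The sign of the corresponding entry therefore has conditional variance one. □

## 5. CONCLUSION

For fixed rank and noiseless generic data, $d^{\theta(\delta)+\epsilon}$ columns per subspace suffice for recovery in $(Nd)^{O(d^\delta)}$ real operations. With $d^{\theta(\delta)-\epsilon}$ columns per subspace and $p\le d^{-1+o(1)}$, column degree $d^\delta$ fails on an instance with polynomially many subspaces. Under the usual reading of degree as time, the bound $d^{r+1}$ of [1] is within a factor $d^{1/r+o(1)}$ of the best polynomial-time guarantee that holds uniformly in $K$. Under the same reading, the efficient algorithm with $O(Kd)$ columns sought in [1] cannot work for all $K$.

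Two questions remain. Our lower bound needs $K$ to be a large power of $d$, and says nothing about few subspaces. It also uses a perturbed grid, and we have not proved it for Gaussian subspaces and coefficients.
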